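# A short proof of the sensitivity formula for constrained set-valued optimization via Studniarski derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh expressed the $m$th-order Studniarski derivative of the weak perturbation map of a constrained set-valued problem through the derivatives of its objective and constraint maps. The theorem assumes finite dimensional decision and objective spaces, directional compactness, conditions on the derivatives in the zero direction, domination, proto-differentiability and directional metric subregularity. We give a short, self-contained proof under the same assumptions and for every $m$. It uses neither profile maps nor the exact chain rule for the feasible-objective map, and it contains a single compactness argument. We also show that the subregularity assumption is degenerate for $m\ge2$ and nonzero directions, and we adapt the proof to semi-differentiability assumptions.

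**Keywords** Studniarski derivative · Weak perturbation map · Domination · Directional metric subregularity · Set-valued optimization

**Mathematics Subject Classification** 49J53 · 90C29 · 90C31

## 1 Introduction

A basic question of sensitivity analysis is whether differentiation with respect to a parameter commutes with minimization. For vector problems and contingent derivatives, it was studied in [7,8,10]. Higher-order answers, in terms of derivatives originating in [9], were given in [5] under a semi-differentiability assumption. In [6], calculus rules were obtained from proto-differentiability and metric subregularity instead.

Combining these two lines, Anh [1, Theorem 4.1] considered a constrained set-valued optimization problem (CSOP) with objective map $F$, constraint map $X$, feasible-objective map $H$ and weak perturbation map $S$. He proved that
$$
D^mS(u)=\operatorname{WMin}_C\bigcup_{x\in DX(u)}D^mF(u,x), \tag{1}
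$$
where base points are suppressed. The assumptions, listed as (A1)–(A5) in Sect. 4, concern finite dimensionality, compactness, derivatives in the zero direction, domination, proto-differentiability and subregularity.

The only proof of this theorem known to us is the one in [1], which has three stages.

- The derivatives of a map and of its profile map are compared, using a normalization argument and two propositions of [5].
- This comparison is applied to $H$ and $S$ and combined with subregularity estimates.
- An exact chain rule for $D^mH$ is proved, using a second normalization argument and further estimates.

Passing through a chain rule for $H$ is also the approach of the recent paper [2], which deals with second-order Dini derivatives. For the general mechanisms behind such rules, see [3].

Our aim is to prove (1) without these intermediate identities. We replace feasible values by dominating efficient values *before* choosing decisions. We then normalize the step size, the decision and the value together. The resulting limit belongs at once to $D^mS(u)$ and to the union in (1), and it serves for both inclusions. Subregularity enters only through one short statement, and no outside result is invoked. The exact chain rule is really avoided: a variant of the proof works in an example where that rule is false.

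Several ingredients are not new. Excluding unbounded difference quotients by a condition in the zero direction is a standard device, used in [1,5,8]. Domination with respect to a smaller cone appears in [1,5,7]. Following optimal rather than arbitrary feasible decisions is customary for scalar value functions [4]. Proposition 3.1 below is the correction argument of [6], in the higher-order form used in [1]. Our contribution is the joint normalization in Proposition 4.1 and the direct deduction of (1) from it.

Section 2 fixes notation, and Sect. 3 treats the use of subregularity. The theorem is proved in Sect. 4.1. Section 4.2, which is not needed for the proof, examines the assumptions. Section 5 mentions two further questions.

## 2 Preliminaries

All spaces are real normed spaces, products carry the sum norm, and $m\geq1$ is an integer. We write $t_n\downarrow0$ if $t_n>0$ and $t_n\to0$. The graph of a set-valued map $G$ is denoted by $\operatorname{gr}G$.

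In the objective space $Y$ we fix closed convex cones $C$ and $\widetilde C$ with $\operatorname{int}C\ne\emptyset$ and $\widetilde C\subseteq\operatorname{int}C\cup\{0\}$. For $M\subseteq Y$, put
$$
\operatorname{WMin}_CM:=\{y\in M\mid M\cap(y-\operatorname{int}C)=\emptyset\}.
$$

All the notions below are invariant under translation, so we place every base point at the origin and omit it from the notation.

Let $\Omega\subseteq P\times E$, and let $g:P\times E\to\mathbb R_+$ satisfy $g(0)=0$. Following [1], we call $g$ *directionally metric subregular of order $m$ in $E$ in the direction $(p,v)$ with respect to $\Omega$* if there are $\mu,\lambda>0$ such that
$$
d\big(\omega,\Omega\cap g^{-1}(0)\big)\le\mu\, g(\omega) \tag{2}
$$
whenever $\omega=(tp',t^mv')\in\Omega$, $0<t<\lambda$, $\|p'-p\|<\lambda$ and $\|v'-v\|<\lambda$. We abbreviate this to *$m$-subregular in $E$*. In a product of several factors, those named after "in" are scaled by $t^m$ and the others by $t$.

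## 3 Studniarski derivatives of pairs of set-valued maps

We recall the derivatives and then show that subregularity allows two maps to be followed along the same sequence of arguments.

**Definition 3.1** (see [1]) Let $G:P\rightrightarrows E$ with $0\in G(0)$, and let $p\in P$.

(i) The *$m$th-order Studniarski derivative* $D^mG(p)$ consists of all $v\in E$ for which there are $t_n\downarrow0$ and $(p_n,y_n)\in\operatorname{gr}G$ with
$$
p_n/t_n\to p,\qquad y_n/t_n^m\to v. \tag{3}
$$
We write $DG$ for $D^1G$.

(ii) The set $D^m_wG(p)$ consists of all $v$ such that, for every $t_n\downarrow0$, some points $(p_n,y_n)\in\operatorname{gr}G$ satisfy (3). If $D_w^mG(p)=D^mG(p)$, then $G$ has the *$m$th-order proto-Studniarski derivative in the direction $p$*.

(iii) $G$ is *compact in the direction $p$* if, whenever $t_n\downarrow0$, $(p_n,y_n)\in\operatorname{gr}G$ and $p_n/t_n\to p$, a subsequence of $\{y_n\}$ tends to $0$.

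**Proposition 3.1** *For $i=1,2$, let $G_i:P\rightrightarrows E_i$, $0\in G_i(0)$ and $v_i\in D^mG_i(p)$. Assume that $v_i\in D^m_wG_i(p)$ for at least one $i$, and that $g(p^1,y^1,p^2,y^2):=\|p^1-p^2\|^m$ is $m$-subregular in $E_1\times E_2$ in the direction $(p,v_1,p,v_2)$ with respect to $\Omega:=\operatorname{gr}G_1\times\operatorname{gr}G_2$. Then there are $t_n\downarrow0$, $p_n\in P$ and $y_n^i\in G_i(p_n)$ such that*
$$
p_n/t_n\to p,\qquad y_n^i/t_n^m\to v_i\quad(i=1,2).
$$

*Proof* Since one of the $v_i$ is attained along every sequence of step sizes, both are attained along a common sequence $t_n\downarrow0$. Thus there are $\omega_n=(q_n^1,z_n^1,q_n^2,z_n^2)\in\Omega$ with $q_n^i/t_n\to p$ and $z_n^i/t_n^m\to v_i$. In particular, $g(\omega_n)=o(t_n^m)$.

For large $n$, (2) provides a point $(p_n,y_n^1,p_n,y_n^2)\in\Omega$ within distance $\mu g(\omega_n)+t_n^{m+1}=o(t_n^m)$ of $\omega_n$. This error tends to zero after division by $t_n$ or by $t_n^m$, so the limits are unchanged. □

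## 4 Sensitivity analysis of (CSOP)

### 4.1 The Studniarski derivative of the weak perturbation map

Let $X:U\rightrightarrows W$ and $F:U\times W\rightrightarrows Y$. For a parameter $p\in U$, the problem (CSOP) asks for the weak efficient values of $F(p,x)$ subject to $x\in X(p)$. Its feasible-objective map and weak perturbation map are
$$
H(p):=\bigcup_{x\in X(p)}F(p,x),\qquad S(p):=\operatorname{WMin}_CH(p).
$$
Fix $(u_0,x_0,y_0)$ with $x_0\in X(u_0)$ and $y_0\in F(u_0,x_0)\cap S(u_0)$, and translate this point to the origin. Fix a direction $u\in U$ and put
$$
A:=D^mS(u),\qquad B:=D^mH(u),\qquad R:=\bigcup_{x\in DX(u)}D^mF(u,x).
$$

The assumptions of [1, Theorem 4.1] are the following.

**(A1)** $W$ is finite dimensional, $X$ is compact in the direction $u$, and $DX(0)=\{0\}$.

**(A2)** $Y$ is finite dimensional, $H$ is compact in the direction $u$, and $D^mH(0)\cap(-C)=\{0\}$.

**(A3)** $H(p)\subseteq S(p)+\widetilde C$ for all $p$ near $0$.

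**(A4)** $X$ has the first-order proto-Studniarski derivative in the direction $u$. For all $x\in DX(u)$ and $v\in D^mF(u,x)$, the function
$$(\alpha,\beta,\gamma,\delta,\zeta)\mapsto(\|\alpha-\gamma\|+\|\beta-\delta\|)^m$$
is $m$-subregular in $Y$ in the direction $(u,x,u,x,v)$ with respect to $\operatorname{gr}X\times\operatorname{gr}F$.

**(A5)** $H$ has the $m$th-order proto-Studniarski derivative in the direction $u$. For all $a\in A$ and $b\in B$, the function $(\alpha,\beta,\gamma,\delta)\mapsto\|\alpha-\gamma\|^m$ is $m$-subregular in $Y\times Y$ in the direction $(u,a,u,b)$ with respect to $\operatorname{gr}S\times\operatorname{gr}H$.

Here (A1) and (A4) are the hypotheses of [1, Proposition 4.3]. The other three are those of [1, Proposition 4.2], stated for $H$ and $S$.

**Proposition 4.1** *Under* (A1)–(A3),
$$
B\subseteq(A\cap R)+\widetilde C. \tag{4}
$$

*Proof* Let $v\in B$. Take $t_n\downarrow0$ and $z_n\in H(p_n)$ with $p_n/t_n\to u$ and $z_n/t_n^m\to v$. For large $n$, (A3) and the definition of $H$ let us choose first $y_n$ and then $x_n$ so that
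$$
y_n\in S(p_n),\qquad z_n-y_n\in\widetilde C,\qquad x_n\in X(p_n),\qquad y_n\in F(p_n,x_n).
$$
Set
$$
s_n:=t_n+\|x_n\|+\|y_n\|^{1/m}.
$$
By the compactness of $X$ and $H$ in the direction $u$, we have $s_n\to0$ along a subsequence. Since $W$ and $Y$ are finite dimensional, along a further subsequence
$$
\Big(\frac{t_n}{s_n},\frac{x_n}{s_n},\frac{y_n}{s_n^m}\Big)\to(\tau,\xi,\eta),\qquad\text{where}\quad \tau+\|\xi\|+\|\eta\|^{1/m}=1. \tag{5}
$$

Suppose $\tau=0$. Then $p_n/s_n\to0$ and $z_n/s_n^m\to0$. Using $s_n$ as step sizes, we get $\xi\in DX(0)$ and $\eta\in D^mH(0)$. Also $-\eta=\lim(z_n-y_n)/s_n^m\in C$. By (A1) and (A2), $\xi=0$ and $\eta=0$, contrary to (5).

Hence $\tau>0$, so $x_n/t_n\to x:=\xi/\tau$ and $y_n/t_n^m\to w:=\eta/\tau^m$. By Definition 3.1(i), $w\in D^mS(u)$, $x\in DX(u)$ and $w\in D^mF(u,x)$. Thus $w\in A\cap R$. Finally, $v-w=\lim(z_n-y_n)/t_n^m\in\widetilde C$. □

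**Proposition 4.2** *Under* (A4) *and* (A5),
$$
R\subseteq B\qquad\text{and}\qquad A\subseteq\operatorname{WMin}_CB. \tag{6}
$$

*Proof* Let $x\in DX(u)$ and $v\in D^mF(u,x)$. Let $G_1:U\times W\rightrightarrows\{0\}$ be the map with graph $\operatorname{gr}X\times\{0\}$. By (A4), $0\in D_w^mG_1(u,x)$, and Proposition 3.1 applies to $G_1$ and $F$. It yields $t_n\downarrow 0$, $x_n\in X(p_n)$ and $y_n\in F(p_n,x_n)\subseteq H(p_n)$ with $p_n/t_n\to u$ and $y_n/t_n^m\to v$. Hence $v\in B$.

Now let $a\in A$. Then $a\in B$, since $\operatorname{gr}S\subseteq\operatorname{gr}H$. For any $b\in B$, (A5) and Proposition 3.1 yield $t_n\downarrow0$, $y_n\in S(p_n)$ and $z_n\in H(p_n)$ with $(y_n-z_n)/t_n^m\to a-b$. By the definition of $S$, none of these quotients lies in the open set $\operatorname{int}C$. Hence $a-b\notin\operatorname{int}C$. □

**Theorem 4.1** ([1, Theorem 4.1]) *Under* (A1)–(A5), *we have $A=\operatorname{WMin}_CR$. With base points restored, this reads*
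$$
D^mS(u_0,y_0)(u)=\operatorname{WMin}_C\Bigg(\bigcup_{x\in DX(u_0,x_0)(u)}D^mF((u_0,x_0),y_0)(u,x)\Bigg).
$$

*Proof* Let $v$ belong to $A$ or to $\operatorname{WMin}_CR$. In either case, (6) shows that
$$
v\in B\qquad\text{and}\qquad R\cap(v-\operatorname{int}C)=\emptyset. \tag{7}
$$
By (4), $v=w+c$ with $w\in A\cap R$ and $c\in\widetilde C\subseteq\operatorname{int}C\cup\{0\}$. By (7), $c=0$. Thus $v\in A\cap R$, and by (7) again, $v$ belongs to both $A$ and $\operatorname{WMin}_CR$. □

### 4.2 On the assumptions

The conditions in (A4) are introduced in [1, Proposition 4.3] as additional ones. The following example shows that the theorem needs them.

*Example 4.1* Let $U=W=Y=\mathbb R$, $C=\widetilde C=\mathbb R_+$ and $m=u=1$. Put $X(p)=\{p\}$, $F(p,p)=\{0\}$, and $F(p,x)=\{-|p|\}$ for $x\ne p$. Then $H=S\equiv\{0\}$, and (A1)–(A3) and (A5) hold. However, $A=\{0\}$ and $R=\{-1,0\}$, so (1) fails.

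For higher orders, (A5) is very restrictive.

**Proposition 4.3** *If $m\ge2$, $u\ne0$ and* (A5) *holds, then $D^mS(u)=\emptyset$.*

*Proof* Suppose $a\in A$. Take $t_n\downarrow0$ and $y_n\in S(p_n)$ with $p_n/t_n\to u$ and $y_n/t_n^m\to a$. Let $\mu,\lambda$ be the constants in (2) for the direction $(u,a,u,a)$. Choose $\theta>1$ with $(\theta-1)\|u\|<\lambda$ and $(\theta^m-1)\|a\|<\lambda$.

Since $a\in B=D_w^mH(u)$, the step sizes $\theta t_n$ give $z_n\in H(q_n)$ with $q_n/t_n\to\theta u$ and $z_n/t_n^m\to\theta^ma$. Hence (2) applies to $\omega_n:=(p_n,y_n,q_n,z_n)$ for large $n$.

Every point of the form $(p,y,p,z)$ is at distance at least $r_n:=\|p_n-q_n\|$ from $\omega_n$. Therefore $r_n\le\mu r_n^m$. But $r_n/t_n\to(\theta-1)\|u\|>0$, so $r_n$ is eventually positive and tends to $0$. This is impossible for $m\ge2$. □

In particular, (A5) fails for nonzero $u\in\mathbb R^2_+$ in the second-order Example 4.3 of [1], where formula (1) is also verified by direct computation.

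Our proof adapts to assumptions without this defect. Say that $G$ has the *$m$th-order semi-Studniarski derivative in the direction $p$* if, for all $v\in D^mG(p)$, $t_n\downarrow0$ and $p_n$ with $p_n/t_n\to p$, there are $y_n\in G(p_n)$ (for large $n$) with $y_n/t_n^m\to v$. This is the type of assumption used in [5]. Define the map of optimal decisions by
$$
\widehat X(p):=\{x\in X(p)\mid F(p,x)\cap S(p)\ne\emptyset\}.
$$

**Corollary 4.1** *Assume* (A1) *with $\widehat X$ in place of $X$,* (A2) *with $S$ in place of $H$, and* (A3). *Then* (1) *holds in each of the following cases:*

(i) (A4) *and* (A5) *hold;*

(ii) *$H$ has the $m$th-order semi-Studniarski derivative in the direction $u$, and $F$ has it in every direction $(u,x)$ with $x\in DX(u)$.*

*Proof* The points chosen in the proof of Proposition 4.1 satisfy $x_n\in\widehat X(p_n)$ and $y_n\in S(p_n)$, so that proof still gives (4).

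In case (i), (6) is Proposition 4.2. In case (ii), replace the two uses of Proposition 3.1 as follows. Start from a sequence realizing $x\in DX(u)$, respectively $a\in A$, and apply the semi-derivative property of $F$, respectively $H$, along it. This gives (6) as before.

The proof of Theorem 4.1 uses only (4) and (6). □

The last example shows that this argument applies when the exact chain rule $B=R$ fails.

*Example 4.2* Let $U=W=Y=\mathbb R$, $C=\widetilde C=\mathbb R_+$, $m=2$ and $u=1$. Put $X(p)=\{0,1\}$ and $F(p,x)=\{(1+x)p^2\}$. Then
$$
H(p)=\{p^2,2p^2\},\qquad S(p)=\{p^2\},\qquad \widehat X(p)=\{0\}\ \text{ for }p\ne0.
$$
The maps $\widehat X$ and $S$ are compact in the direction $1$, we have $D\widehat X(0)=D^2S(0)=\{0\}$, and (A3) holds. Moreover, $DX(1)=\{0\}$. The values in $D^2F(1,0)=\{1\}$ and $D^2H(1)=\{1,2\}$ are attained along all sequences with the respective directions.

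Thus Corollary 4.1(ii) applies and gives $D^2S(1)=\{1\}$, although $R=\{1\}\ne\{1,2\}=B$.

## 5 Perspectives

By Proposition 4.3, it would be useful to find verifiable conditions for (6) at orders $m\ge2$ that are weaker than semi-differentiability and involve only $X$ and $F$. Also, finite dimensionality is used only to obtain (5). One may ask which compactness properties of optimal decisions and values give this limit for concrete problems in infinite dimensional spaces.
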